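# The threshold −1 for averaged voltage stability indices in radial distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aolaritei, Bolognani and Dörfler introduced a distributed voltage stability index and observed numerically that networks of different sizes collapse when it is near −1. We ask where this number comes from. We consider radial networks without shunts or generation, whose impedances and constant-power demands are nonzero and lie in a sector of the first quadrant of angle θ < 90°. To each leaf we assign a weighted average of the logarithms of the squared voltages on its path to the substation. We prove that an operating point is voltage stable whenever all these averages are at least −cos θ. Suppose moreover that impedances and demands do not grow in modulus away from the substation. Then, on a single feeder or a symmetrically operated symmetric tree, the original index can be used instead, and its value guarantees an explicit loading margin. For θ = 0 the threshold and the margin are best possible: on long uniform feeders, the index at collapse tends to exactly −1.

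## 1. Introduction

A voltage stability index is useful to an operator only together with a threshold, preferably one that need not be recalibrated for each network.

Aolaritei et al. (2016) proposed the normalized log-determinant of the branch flow Jacobian as an index (VSI). They also gave an approximation (VSIA) that is an average of local terms. On numerical evidence, they suggested that the value −1 signals collapse across grid sizes and topologies. In Aolaritei et al. (2018, Table I), the approximate index lies between −1.134 and −1.002 at 1000 random loadability limits of a test feeder. Both papers bound the difference between the two indices, but neither derives the threshold.

Rigorous tests at a given operating point have a different form. Wang et al. (2017) compare each bus voltage with a sum of impedance-weighted current magnitudes. Cui and Sun (2018) connect the points that pass this test to the no-load solution, and Dai (2026) shows that the test gives regularity of every subtree. None of these results concerns averages of voltages.

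Long feeders have been described by differential equations in Chertkov et al. (2011) and Wang et al. (2012). For the uniform resistive feeder, Christianen et al. (2022) proved convergence to such a limit and solved it with the imaginary error function. We use that solution in Section 5.

In this paper we show that −1 is an exact extremal constant. Let θ be the angular spread of the impedances and demands. For networks with loads only, we obtain three results.

- On every radial network, suitably weighted averages along the paths to the leaves certify stability down to −cos θ (Theorem 5).
- For tapered symmetric networks, defined in Section 4.1, the VSIA itself is such a certificate and gives an explicit loading margin (Theorem 6).
- For θ = 0, long feeders that are uniform on average collapse at VSIA = −1 + o(1), so the first two results are sharp in this case (Theorem 7).

To our knowledge these results are new. The main steps are a reduction of the network to one resistive feeder per leaf, and a pair of inequalities that propagate along such a feeder.

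Section 2 fixes the model and Section 3 gives a recursive stability condition. Section 4 derives the threshold and the margin, and Section 5 examines their sharpness.

## 2. Power distribution network model

### 2.1 Branch flow model

The network is a tree on the buses $0,\dots,n$, rooted at the slack bus $0$. Bus $j\ne0$ has parent $i=\pi(j)$, set of children $\delta(j)$, complex demand $s_j$ and squared voltage magnitude $v_j$. The line from $i$ to $j$ has impedance $z_j$, squared current magnitude $\ell_j$, sending-end power $S_j$ and receiving-end power $\hat S_j$. The equations of Baran and Wu (1989) are

$$
\begin{aligned}
\hat S_j&=s_j+\sum_{c\in\delta(j)}S_c, & S_j&=\hat S_j+z_j\ell_j,\\
v_i&=v_j+2\operatorname{Re}(\bar z_j\hat S_j)+|z_j|^2\ell_j, & v_j\ell_j&=|\hat S_j|^2 .
\end{aligned}\tag{1}
$$

An *operating point* is a solution with all $v_j>0$. Multiplying $s,S,\hat S,v,\ell$ by a common positive factor preserves (1). Unless stated otherwise, $v_0=1$. The following is assumed throughout.

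**Assumption 1.** All $s_j$ and $z_j$ are nonzero and have nonnegative real and imaginary parts. The largest angle between any two of these $2n$ numbers is $\theta<\pi/2$.

The R/X ratios and the power factors may vary across the network. If $\theta=0$, a common rotation makes all data real and positive, and we call the network *resistive*.

### 2.2 Voltage stability indices

The linear equations in (1) express $S$, $\hat S$ and $v$ in terms of $\ell$. The remaining equations are $G(\ell)=0$, where

$$G_j=v_j\ell_j-|\hat S_j|^2=v_i\ell_j-|S_j|^2 .$$

The matrix $J=\partial G/\partial\ell$ is the reduced power flow Jacobian of Aolaritei et al. (2016). Among the operating points with $\det J\ne0$, for all demands, the *voltage stability region* is the connected component of the flat solution $s=\ell=0$, $v=\mathbf 1$. Raise all demands proportionally, starting from the flat solution. We call the first point where $\det J=0$ the *first loadability limit*.

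If $Z_i$ is the total impedance between bus $0$ and bus $i$, then

$$J_{jj}=v_j-\ell_j\big(|z_j|^2+2\operatorname{Re}(\bar z_jZ_i)\big)\le v_j. \tag{2}$$

The two indices are

$$\mathrm{VSI}=\frac1n\ln\det J,\qquad \mathrm{VSIA}=\frac1n\sum_{j}\ln J_{jj},$$

with $\mathrm{VSIA}=-\infty$ if some $J_{jj}\le0$. By (2),

$$\mathrm{VSIA}\le L:=\frac1n\sum_{j=1}^n\ln v_j .$$

## 3. A recursive condition for voltage stability

### 3.1 Apparent flows

Adding demands and losses in modulus, define

$$\hat T_j=|s_j|+\sum_{c\in\delta(j)}T_c,\qquad T_j=\hat T_j+|z_j|\ell_j,$$

and the dimensionless ratios

$$t_j=\frac{|z_j|\hat T_j}{v_j},\qquad \epsilon_j=\frac{|s_j|}{\hat T_j},\qquad w_j=\frac{T_j}{\sum_{c\in\delta(i)}T_c}.$$

**Lemma 1.** On every line,

$$T_j\le(1+t_j)\hat T_j,\qquad (1+t_j)^{2\cos\theta}\le\frac{v_i}{v_j}\le(1+t_j)\frac{T_j}{\hat T_j}.$$

*Proof.* Let $\gamma=|\hat S_j|/\hat T_j\le1$. Then $T_j=(1+\gamma^2t_j)\hat T_j$ and

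$$v_i/v_j=|1+\bar z_j\hat S_j/v_j|^2\le(1+\gamma t_j)^2\le(1+t_j)(1+\gamma^2t_j).$$

Each demand and each loss in $\hat S_j$ makes an angle at most $\theta$ with $z_j$. Hence $v_i/v_j\ge(1+t_j\cos\theta)^2$, and Bernoulli's inequality gives the lower bound. □

### 3.2 Elimination from the leaves

We combine the usual leaf-to-root elimination with bounds by moduli, in the spirit of Wang et al. (2017). Starting at the leaves, where $\epsilon_j=1$, and for as long as the results are positive, define

$$\frac1{\hat Y_j}=\epsilon_j+(1-\epsilon_j)\sum_{c\in\delta(j)}\frac{w_c}{Y_c},\qquad Y_j=\frac{\hat Y_j-t_j}{1+t_j}. \tag{3}$$

Note that $Y_j<\hat Y_j\le1$.

A dot denotes a solution of the linearization of (1) at fixed demands, normalized by $\dot v_0=-v_0$. By homogeneity, the dot of a dimensionless quantity is also its derivative with respect to $\ln\lambda$ when all demands are multiplied by $\lambda$ at fixed $v_0$.

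**Lemma 2.** Suppose that $Y_j>0$ for all $j$.

i) The operating point is in the voltage stability region. It is reached from the flat solution by proportional loading, with $J$ nonsingular and every $t_j$ nondecreasing along the way.

ii) With the product taken over the lines between $0$ and $j$,

$$\frac{\dot T_j}{T_j}\le\frac{1-Y_j}{2Y_j},\qquad \frac{\dot t_j}{t_j}\le\frac{1+\hat Y_j}{2\hat Y_j}\prod_k\frac{1+t_k}{1-t_k/\hat Y_k}. \tag{4}$$

Both are equalities in a resistive network.

*Proof.* By induction from the leaves, we solve the linearized equations of line $j$ and its subtree so that $\dot v_i=-v_i$, all $\dot\ell_k$ are positive, and the first bound in (4) holds.

Combine the solutions for the children of $j$, so that $\dot v_j=-v_j$. Then $\dot{\hat S}_j=\sum z_k\dot\ell_k$, summed over the lines below $j$, lies in the first quadrant. Moreover,

$$|\dot{\hat S}_j|\le\dot{\hat T}_j\le\tfrac12\hat T_j(1/\hat Y_j-1).$$

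Linearizing the last two equations of (1) gives

$$0<\dot\ell_j=\ell_j+\frac{2}{v_j}\operatorname{Re}\big(\overline{\hat S_j}\,\dot{\hat S}_j\big)\le\frac{\hat T_j^2}{v_j\hat Y_j},$$

$$-\dot v_i=v_j-2\operatorname{Re}(\bar z_j\dot{\hat S}_j)-|z_j|^2\dot\ell_j\ge v_j(1+t_j)(1-t_j/\hat Y_j)>0 .$$

It follows that $\dot T_j\le\hat T_j(1-\hat Y_j+2t_j)/(2\hat Y_j)$. Now multiply the solution by $v_i/(-\dot v_i)$. By Lemma 1, this factor is at most

$$\frac{T_j/\hat T_j}{1-t_j/\hat Y_j}\le\frac{1+t_j}{1-t_j/\hat Y_j}.$$

The left expression yields

$$\frac{\dot T_j}{T_j}\le\frac{1-\hat Y_j+2t_j}{2(\hat Y_j-t_j)}=\frac{1-Y_j}{2Y_j},$$

which completes the induction. The right expression yields the second bound in (4), since $\dot t_j/t_j=\dot{\hat T}_j/\hat T_j-\dot v_j/v_j$. In a resistive network all these estimates are equalities.

For i) we use a monotone iteration, as Dvijotham et al. (2017) do for uniform R/X ratios. Multiply the demands by $\lambda\in[0,1]$, and regard $\Phi_j=|S_j|^2/v_i$ as a function of $\lambda$ and of the squared currents $x\in[0,\ell]$. By Assumption 1, both components of $S_j$ are nonnegative and nondecreasing affine functions of $(\lambda,x)$, while $v_i$ is positive, nonincreasing and affine. Hence $\Phi$ and $M=\partial\Phi/\partial x$ are entrywise nonnegative and nondecreasing, and $\Phi$ maps $[0,\ell]$ into itself.

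The positive vector $\dot\ell$ constructed above satisfies

$$\dot\ell_j=(M(1,\ell)\dot\ell)_j+v_0\ell_j/v_i>(M(1,\ell)\dot\ell)_j .$$

Thus $\Phi$ is a contraction in the norm $\max_j|x_j|/\dot\ell_j$, uniformly in $\lambda$. Its fixed point is continuous and nondecreasing in $\lambda$ and joins $0$ to $\ell$. Along this branch each $t_j$ is nondecreasing, and $J=\operatorname{diag}(v_{\pi(j)})(I-M)$ is nonsingular. □

## 4. Voltage stability threshold

### 4.1 Leaf indices

For each bus $j$ with parent $i\ne0$, choose a discount $\beta_j$ with

$$0<\beta_j\le\sigma_j\rho_j^2,\qquad \sigma_j=\min\Big\{1,\frac{w_j|s_i|}{|s_j|}\Big\},\qquad \rho_j=\min\Big\{1,\frac{|z_i|}{w_j|z_j|}\Big\}. \tag{5}$$

Set $H_j=\ln v_j$ and $K_j=1$ at the children of the root. Elsewhere set

$$H_j=\ln v_j+\beta_jH_i,\qquad K_j=1+\beta_jK_i .$$

*Definition.* The *leaf index* of a leaf $u$ is $L_u=H_u/K_u$.

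This is a weighted average of $\ln v$ on the path to $u$. All leaf indices are obtained from one pass towards the root, for $T$, and one pass away from it.

*Definition.* A network is *tapered* if $|s_j|\le|s_i|$ and $|z_j|\le|z_i|$ whenever $i=\pi(j)\neq0$. It is *symmetric* if $s_j$, $z_j$ and $|\delta(j)|$ depend only on the depth of $j$. An operating point of a symmetric network is *symmetric* if the same holds for $\ell_j$.

Every tree with identical lines and identical demands is tapered. Every operating point of a single feeder, meaning a path starting at the root, is symmetric.

In a tapered network $\sigma_j\ge w_j$ and $\rho_j=1$, so we can and always do take $\beta_j=w_j$. The shares $w_c$ of the children of a bus sum to one. Therefore the coefficients of each $\ln v_j$ in the various $H_u$ sum to one, and

$$L=\sum_u\frac{K_u}{n}L_u,\qquad\sum_uK_u=n. \tag{6}$$

The leaf indices thus decompose the network average. At a symmetric operating point they all equal $L$.

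### 4.2 Resistive feeders

Consider a resistive feeder with buses $1,\dots,d$ numbered **from the far end**, and slack bus $d+1$ at an arbitrary voltage. Let $\mu_k$ be the demands, $R_k$ the resistances, $W_k$ the voltage magnitudes and $I_k$ the line currents. Then

$$I_k=\sum_{l\le k}\frac{\mu_l}{W_l},\qquad W_{k+1}=W_k+R_kI_k=(1+t_k)W_k .$$

Write $\epsilon_k^*=\mu_k/(W_kI_k)$, $\hat y_k$ and $y_k$ for its values of $\epsilon$, $\hat Y$ and $Y$. With $m_k=\sum_{l\le k}\mu_l$, set

$$\eta_k=\frac{\mu_k}{m_k},\quad g_k=\frac{t_k}{\epsilon^*_k}=\frac{R_kI_k^2}{\mu_k},\quad \hat e_k=\frac{W_kI_k}{m_k},\quad e_k=\frac{W_{k+1}I_k}{m_k},$$

$$\kappa_k=\frac{\eta_k}{e_k}=\frac{\epsilon_k^*}{1+t_k},\qquad a_k=\frac2{m_k}\sum_{l\le k}\mu_l\ln\frac{W_{k+1}}{W_l}.$$

These definitions give

$$
\begin{gathered}
\hat e_k=(1-\eta_k)e_{k-1}+\eta_k,\qquad e_k=\hat e_k+\eta_kg_k=(1+t_k)\hat e_k,\\
a_k=(1-\eta_k)a_{k-1}+2\ln(1+t_k).
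\end{gathered}\tag{7}
$$

Also $\hat e_k\ge1$, and $x\ge1+\ln x$ gives $e_k\ge1+a_k/2$.

The next lemma is the source of the constant 1.

**Lemma 3.** Suppose that $\mu_1\ge\dots\ge\mu_d$ and

$$g_{k+1}\ge g_k(1+\kappa_k)^2\qquad(k<d). \tag{8}$$

If $a_d\le1$, then all $y_k$ are positive and $y_d>1-a_d$.

*Proof.* We show by induction that, if $y_1,\dots,y_{k-1}>0$, then

- (P) $a_k>1-y_k$;
- (Q) if also $y_k>0$, then $g_k(1+\kappa_k)^2\ge e_k-y_k$.

For $k=1$ and $t=t_1$, we have $g_1=t$, $e_1=1+t$ and $y_1=(1-t)/(1+t)$. Then (P) reads $\ln(1+t)>t/(1+t)$, and (Q) reads $(2+t)^2\ge(1+t)(3+t)$.

Let $k\ge2$. Write $e=e_{k-1}$, $y=y_{k-1}$ and $b=1-y\in(0,1)$. Omit the index $k$ from $\eta,g,t,\hat e,\hat y$. Note that $\eta\le1/2$ and $\hat e\le e$. By (8) and the induction hypothesis,

$$g\ge g_0:=e-y\ge\tfrac12a_{k-1}+b\ge\tfrac32b .$$

Put $D=(1-\eta)e+\eta y$ and $E=\hat e+\eta g_0=e+\eta b$, so that $E\le e_k$ and $E\le\frac32e$. From (3),

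$$\hat y=y\hat e/D,\qquad 1-\hat y=(1-\eta)be/D .$$

Since $e\hat e-DE=\eta^2bg_0$ and $D\ge(1-\eta)e$, we obtain

$$(1-\hat y)\hat e-(1-\eta)bE\le\eta^2b^2g_0/e. \tag{9}$$

*Proof of (P).* Apply $-2\ln(1-x)>2x+x^2$ with $x=t/(1+t)$. Together with (7), this gives

$$a_k-(1-y_k)>(1-\eta)b+\Big(\frac t{1+t}\Big)^2-\frac{1-\hat y}{1+t}.$$

The right side increases with $t$, and $1+t\ge E/\hat e$. By (9), it is therefore at least

$$\frac{\eta^2g_0}{E}\Big(\frac{g_0}E-\frac{b^2}e\Big).$$

This is nonnegative because $g_0/E\ge b/e$.

*Proof of (Q).* We have $e_ky_k=\hat y\hat e-\eta g$ and $g-e_k+1=(1-\eta)(g-e+1)\ge(1-\eta)b$. Also $g/e_k\ge g_0/E$. Hence, by (9),

$$
\begin{aligned}
e_k\big[g(1+\kappa_k)^2-e_k+y_k\big]&=e_k(g-e_k+1)-(1-\hat y)\hat e+\eta^2g/e_k\\
&\ge\eta^2g_0\,(1/E-b^2/e).
\end{aligned}
$$

It remains to show $b^2E\le e$, that is, $\eta b^3\le e(1-b^2)$. Since $D\ge\eta$, we have $\hat e/D=1+\eta b/D\le1+b$. So $y_k>0$ implies

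$$\eta b^3\le\eta g<\hat y\hat e=y\hat e^2/D\le ye(1+b)=e(1-b^2).$$

This completes the induction.

Suppose now that $k$ is the first index with $y_k\le0$. Then $a_k>1$ by (P). We claim that $2g_l\ge e_l$ for all $l\ge k$.

Take first $l=k$. If $k=1$, the claim says $t_1\ge1$, which holds. If $k\ge2$, then $y\le\hat y\le t\le g/2$. Thus $\hat e\le e\le g+y\le\frac32g$, and $e_k\le2g$.

If the claim holds for $l$, then (8) gives $g_{l+1}\ge e_l/2+\eta_l\ge e_l/2+\eta_{l+1}$. Therefore

$$2g_{l+1}-e_{l+1}=(2-\eta_{l+1})g_{l+1}-(1-\eta_{l+1})e_l-\eta_{l+1}\ge0,$$

and the claim follows.

Consequently $2\ln(1+t_l)\ge2t_l/(1+t_l)=2\eta_lg_l/e_l\ge\eta_l$ for $l\ge k$. By (7), $a_l>1$ for all $l\ge k$, contradicting $a_d\le1$. So all $y_k$ are positive, and (P) holds for $k=d$. □

### 4.3 Reduction to resistive feeders

Fix a leaf $u$ of a general network. Relabel its path as $1,\dots,d+1$, from $u$ to the root. The *equivalent feeder* of $u$ is the resistive feeder with the same ratios $t_k$ as this path and with demands

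$$\mu_1=1,\qquad\mu_{k+1}=\beta_k\mu_k .$$

Explicitly, $W_1=1$, $W_{k+1}=(1+t_k)W_k$ and $R_k=t_kW_k/I_k$.

**Lemma 4.** The equivalent feeder has nonincreasing demands and satisfies (8). Moreover, $\epsilon^*_k\le\epsilon_k$ for all $k$, and $a_d\cos\theta\le-L_u$. If the network is tapered, then $R_1\le\dots\le R_d$.

*Proof.* The demands are nonincreasing because $\beta_k\le1$. We have $\epsilon_1^*=\epsilon_1=1$. Assume $\epsilon^*_k\le\epsilon_k$, and omit the index $k$ from $\beta,\sigma,\rho,\kappa$. By Lemma 1,

$$\frac{\epsilon_{k+1}}{1-\epsilon_{k+1}}=\frac{w_k|s_{k+1}|}{T_k}\ge\frac{\sigma\epsilon_k}{1+t_k}\ge\sigma\kappa\ge\beta\kappa=\frac{\epsilon^*_{k+1}}{1-\epsilon^*_{k+1}}.$$

Thus $\epsilon^*_{k+1}\le\epsilon_{k+1}$. Using Lemma 1 again,

$$t_{k+1}=\frac{|z_{k+1}|T_k}{w_kv_{k+1}(1-\epsilon_{k+1})}\ge\rho\,\frac{t_k}{1+t_k}(1+\sigma\kappa). \tag{10}$$

Now $t_k/(1+t_k)=g_k\kappa$ and $g_{k+1}=t_{k+1}(1+1/(\beta\kappa))$. With (5), this gives

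$$\frac{g_{k+1}}{g_k}\ge\rho(1+\sigma\kappa)\Big(\kappa+\frac1{\sigma\rho^2}\Big)=\Big(\rho+\frac1\rho\Big)\kappa+\sigma\rho\kappa^2+\frac1{\sigma\rho}\ge(1+\kappa)^2 .$$

The last step uses that $x\kappa^2+1/x$ decreases on $(0,1]$, since $\kappa\le1$.

Next, $L_u=m_d^{-1}\sum_l\mu_l\ln v_l$, and Lemma 1 gives $-\ln v_l\ge2\cos\theta\,\ln(W_{d+1}/W_l)$. Hence $a_d\cos\theta\le-L_u$.

Finally, a tapered network has $\rho=1$, so (10) gives

$$\frac{R_{k+1}}{R_k}=\frac{t_{k+1}(1+t_k)}{t_k(1+\beta\kappa)}\ge1. \qquad\square$$

We can now prove the main result.

**Theorem 5.** Under Assumption 1, every operating point with

$$L_u\ge-\cos\theta\quad\text{for all leaves }u$$

is in the voltage stability region. For a symmetric operating point of a tapered symmetric network, it suffices that $\mathrm{VSIA}\ge-\cos\theta$.

*Proof.* By Lemma 4, each equivalent feeder has $a_d\le1$. By Lemma 3, the values $y_j^u$ in the equivalent feeder of each leaf $u$ are positive.

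We show by induction from the leaves that $Y_j\ge\min_uy_j^u$, the minimum being over the leaves of the subtree of $j$. At a leaf there is equality. Otherwise, choose a child $c$ and a leaf $u$ of its subtree that minimize $y_c^u$. Since $y_c^u<1$ and $\epsilon_j^*\le\epsilon_j$,

$$\frac1{\hat Y_j}\le\epsilon_j+\frac{1-\epsilon_j}{y_c^u}\le\epsilon_j^*+\frac{1-\epsilon_j^*}{y_c^u}=\frac1{\hat y_j^u}. \tag{11}$$

Hence $Y_j\ge y_j^u>0$, and Lemma 2 applies. The last statement follows from $L_u=L\ge\mathrm{VSIA}$. □

The theorem does not presuppose that the given solution lies on the branch issuing from the flat solution. That is part of the conclusion.

### 4.4 Loading margin

Dawson's integral

$$F(\tau)=\exp(-\tau^2)\int_0^\tau\exp(x^2)\,dx$$

satisfies $F'=1-2\tau F$ and $0<F(\tau)<\tau$ for $\tau>0$. Its only positive critical point is its maximum, at $\tau_*\approx0.9241$, with $F(\tau_*)\approx0.5410$. Integration by parts gives

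$$A(\tau):=\frac{\int_0^\tau2(\tau^2-x^2)\exp(x^2)\,dx}{\int_0^\tau\exp(x^2)\,dx}=1+2\tau^2-\frac\tau F=1-\frac{\tau F'}F. \tag{12}$$

Differentiating,

$$\tau A'=(2-A)\,\tau/F-2(1-A). \tag{13}$$

The right side exceeds $A$ when $0<A\le1$. So $A$ increases from $0$ to $1$ on $(0,\tau_*]$. By (12), $A>1$ beyond $\tau_*$.

**Theorem 6.** Under Assumption 1, consider a symmetric operating point of a tapered symmetric network. Suppose that $\mathrm{VSIA}\ge-A(\tau_0)\cos\theta$ for some $\tau_0\in(0,\tau_*]$. Then the solution continues within the voltage stability region when all demands are multiplied by any factor up to

$$F(\tau_*)^2/F(\tau_0)^2 .$$

*Proof.* *Step 1: resistive feeders.* Take a resistive feeder with nonincreasing $\mu_k$ and nondecreasing $R_k$. Write $a,e,y$ for $a_d,e_d,y_d$, and suppose that $a=A(\tau)<1$. We show that

$$\dot a\le\frac{\tau A'(\tau)}{2(1-A(\tau))}. \tag{14}$$

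With $\beta=\mu_{k+1}/\mu_k$, we have $g_{k+1}/g_k\ge(1+\beta\kappa_k)^2/\beta\ge(1+\kappa_k)^2$. So (8) holds at every loading. By Lemmas 3 and 2, the point is reached from the flat solution with $a$ nondecreasing. Lemma 3 then gives $y>1-a$ along the whole branch.

Let $T=W_{d+1}I_d=m_d+\sum R_kI_k^2$. Summation by parts gives

$$\sum_k\mu_k\frac{\dot W_k}{W_k}=I_d\dot W_{d+1}-\sum_kR_kI_k\dot I_k=-\frac{T+\dot T}2 .$$

Together with the equality case of (4), this yields

$$\dot e=\frac{e(1-y)}{2y},\qquad\dot a=\dot e+e-1=\frac{e(1+y)}{2y}-1. \tag{15}$$

Define $x>0$ by $2x^2=a+e-1$. Then $4x\dot x=(e-y)/y>0$, so $x$ parametrizes the branch, starting from $0$. Since $1-y<a$,

$$\frac{de}{dx}=\frac{2xe(1-y)}{(e-1)+(1-y)}\le\frac{2xea}{e-1+a}=\frac{ea}x .$$

Hence $f=x/e$ satisfies $f'\ge(1-a)/e=1-2xf$ and $f(0)=0$, so $f\ge F(x)$. Therefore $a=1+2x^2-e\ge A(x)$, which forces $x\le\tau$. It follows that

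$$e=1+2x^2-a\le1+2\tau^2-A(\tau)=\tau/F(\tau).$$

Inserting this and $y>1-a$ in (15), and using (13), proves (14).

*Step 2: the given network.* Multiply the demands by $\lambda\ge1$. By local uniqueness, the continued solution stays symmetric. Hence the weights $\mu_k$ are constant, and all leaves have the same equivalent feeder. Its value of $a_d$ is

$$a=\frac2{m_d}\sum_km_k\ln(1+t_k).$$

Initially $a\le A(\tau_0)$, by Lemma 4.

While $a\le1$, the $t_k$ are bounded. Thus $v$ is bounded away from zero, and $\ell$ and $\lambda$ are bounded. The proof of Theorem 5 shows that $J$ is nonsingular at all such points. The branch therefore continues until $a=1$.

Before that point, write $a=A(\tau)$. By (11), $\hat Y_k\ge\hat y_k$. So by (4), each $\dot t_k$ is at most its value in the current equivalent feeder. That feeder satisfies the hypotheses of Step 1, by Lemma 4. Thus (14) holds for the network too, and

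$$\frac{d\ln F(\tau)^2}{d\ln\lambda}=\frac{2(1-A)}{\tau A'}\,\dot a\le1 .$$

Integrating up to $\tau=\tau_*$ gives $\lambda\ge F(\tau_*)^2/F(\tau_0)^2$ there. □

For example, values of $\mathrm{VSIA}/\cos\theta$ equal to $-0.2$, $-0.5$ and $-0.8$ guarantee the load factors $2.33$, $1.23$ and $1.026$, respectively.

## 5. Sharpness and comparison

### 5.1 The index at collapse

**Theorem 7.** Let $(R_k)$ and $(\mu_k)$ be bounded positive sequences whose Cesàro means tend to $1$. Consider the resistive feeder with $n$ load buses, numbered from the far end, with resistances $R_k/n$ and demands $\lambda\mu_k/n$. As $n\to\infty$, the following hold.

i) At the first loadability limit, $\lambda\to2F(\tau_*)^2$, and both $L$ and $\mathrm{VSIA}$ tend to $-1$.

ii) For fixed $\tau\in(0,\tau_*)$, at the point before that limit with $\lambda=2F(\tau)^2$, both $\mathrm{VSI}$ and $\mathrm{VSIA}$ tend to $-A(\tau)$.

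*Proof.* For $\xi\ge0$, let $W_1=1$, $I_0=0$ and

$$I_k=I_{k-1}+\frac{\xi\mu_k}{nW_k},\qquad W_{k+1}=W_k+\frac{R_kI_k}n .$$

The operating points are given by $v_k=W_k^2/W_{n+1}^2$, $\ell_k=I_k^2/W_{n+1}^2$ and $\lambda=\lambda_n(\xi):=\xi/W_{n+1}^2$.

We first compute $\det J$. If the far-end voltage $v_1$ is prescribed instead of the slack voltage $v_0$, then $\partial G/\partial\ell$ is triangular with diagonal entries $v_k$. The change of variables $(\ell,v_1)\mapsto(\ell,v_0)$ has determinant one. Evaluating the Jacobian determinant of $(G,v_0)$ in both sets of variables gives

$$\det J=\frac{dv_0}{dv_1}\prod_{k=1}^nv_k=W_{n+1}^4\,\lambda_n'(\xi)\prod_{k=1}^nv_k. \tag{16}$$

Here the derivative is taken along the solutions at fixed $\lambda$, for which $v_1=\lambda/\xi$ and $v_0=\lambda/\lambda_n(\xi)$.

Let $\xi$ range over a bounded interval. Since $W_k\ge1$, the discrete Gronwall inequality bounds $W_k$, $I_k$ and their first two $\xi$-derivatives uniformly in $k$ and $n$. The increments in $k$ are $O(1/n)$. The masses $R_k/n$ placed at the points $k/n$ converge weakly to Lebesgue measure on $[0,1]$, and so do the masses $\mu_k/n$. By the Arzelà–Ascoli theorem and uniqueness, the profiles converge uniformly to the solution of

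$$W''=\xi/W,\qquad W(0)=1,\qquad W'(0)=0 .$$

The bound on the second $\xi$-derivatives implies that $\lambda_n$ converges in $C^1$ to a limit $\lambda_\infty$.

The limit equation has the first integral $W'^2=2\xi\ln W$. Thus $W=\exp(x^2)$ at the position $\sqrt{2/\xi}\int_0^x\exp(r^2)\,dr$ (cf. Christianen et al., 2022). Let $\tau$ be the value of $x$ at position $1$. Then

$$\xi=2\exp(2\tau^2)F(\tau)^2,\qquad\lambda_\infty=2F(\tau)^2,\qquad\lambda_\infty'(\xi)=\exp(-2\tau^2)F'(\tau).$$

By the first formula in (12), $L\to-A(\tau)$, uniformly for bounded $\xi$. By (2), $\mathrm{VSIA}=L+O(1/n)$.

By (16), the first loadability limit is the first zero of $\lambda_n'$. Since $F'$ is positive before $\tau_*$ and negative after it, the corresponding $\tau$ tends to $\tau_*$. There $A(\tau_*)=1$, which proves i). For $\tau<\tau_*$, (16) also gives $\mathrm{VSI}=L+O(1/n)$, which proves ii). □

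The explanation of the number −1 is thus the limiting identity

$$1+\mathrm{VSIA}=\frac12\,\frac{d\ln\lambda}{d\ln\tau}.$$

The right side vanishes precisely when the load is maximal. Equivalently, the geometric mean of the voltage magnitudes at collapse tends to $\exp(-1/2)\approx0.607$.

Theorem 7 needs no tapering. It applies almost surely to bounded positive i.i.d. demands and resistances of mean one. The choice $R_k=\mu_k=1$ shows that, for $\theta=0$, the threshold of Theorem 5 cannot be lowered and the factor of Theorem 6 cannot be raised for any $\tau_0$.

For symmetric networks of any size, the average at collapse is confined to a short interval.

**Proposition 8.** In a tapered symmetric network with $\theta=0$ and equal demands, the first loadability limit satisfies

$$-\ln4\le L<-1 .$$

Both constants are best possible.

*Proof.* The limit point is symmetric and singular, so Theorem 5 and (6) give $L<-1$.

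Let $p$ be the common demand, $V_j=\sqrt{v_j}$, and $B$ the conductance Laplacian with the slack bus removed. Then $(B(\mathbf 1-V))_j=p/V_j$. A kernel vector of the symmetric matrix $B-\operatorname{diag}(p/v_j)$ gives a nonzero variation of (1) at fixed demands and fixed $v_0$, hence a kernel vector of $J$. This symmetric matrix is positive definite at no load, so it is positive semidefinite at the first limit.

Testing it with $\mathbf 1-V$ gives $\sum q_j^2\le\sum q_j$, where $q_j=1/V_j-1$. By the Cauchy–Schwarz inequality, the mean of the $q_j$ is at most $1$. Jensen's inequality then gives $L=-\frac2n\sum\ln(1+q_j)\ge-\ln4$.

A single line attains $-\ln4$, and long uniform feeders approach $-1$. □

### 5.2 Role of the hypotheses

*Symmetry is needed for the VSIA itself.* Take the uniform resistive feeder with $d$ load buses, and attach $d^2$ further buses directly to the root with the same line and demand data. At the first loadability limit, the new diagonal entries of $J$ are $1-O(d^{-2})$. The long feeder contributes $-d(1+o(1))$ to $\sum\ln J_{jj}$. Hence $\mathrm{VSIA}\to0$ at collapse. No negative threshold for the VSIA is therefore valid on all trees, even with identical lines and demands. This is why Theorem 5 tests each term of (6) separately.

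*The threshold for the leaf indices must depend on $\theta$.* A single line collapses at $L=-\ln(2+2\cos\theta)$, which exceeds $-1$ for $\theta\ge70^\circ$. We do not claim that $\cos\theta$ is the best constant when $\theta>0$.

### 5.3 Comparison with the current-based test

For $\theta=0$, the test of Wang et al. (2017), also used by Cui and Sun (2018) and Dai (2026), reduces to $\sqrt{v_j}>1/2$ at all buses. On the long uniform feeder the lowest voltage magnitude tends to $\exp(-\tau^2)$. That test therefore stops at $\tau=\sqrt{\ln2}$, where the index is about $-0.83$ and the load is about 98.2% of its limit. Theorem 5 certifies a fraction of the limit that tends to 100%, down to a far-end voltage of about $0.426$.

Neither test contains the other. On a single line, the current-based test is exact and ours is not.

## 6. Conclusions

The value −1 observed by Aolaritei et al. is the exact limiting collapse value of their distributed index on long uniform feeders with $\theta=0$. These feeders are also extremal. After a correction by $\cos\theta$, their threshold is valid leaf by leaf on every radial network satisfying Assumption 1, and their loading margin is valid at symmetric operating points of tapered symmetric networks.

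The results do not predict the particular values reported for the IEEE test feeder, which is not symmetric and has $\theta>0$. On very irregular networks, the discounts (5) concentrate the weight near the leaves and the test may be conservative. The best threshold for $\theta>0$, and a sharp loading margin without symmetry, remain open.

## References

Aolaritei, L., Bolognani, S., and Dörfler, F. (2016). A distributed voltage stability margin for power distribution networks. arXiv:1612.00207.

Aolaritei, L., Bolognani, S., and Dörfler, F. (2018). Hierarchical and distributed monitoring of voltage stability in distribution networks. *IEEE Trans. Power Systems*, 33(6), 6705–6714.

Baran, M. and Wu, F. (1989). Optimal sizing of capacitors placed on a radial distribution system. *IEEE Trans. Power Delivery*, 4(1), 735–743.

Chertkov, M., Backhaus, S., Turitsyn, K., Chernyak, V., and Lebedev, V. (2011). Voltage collapse and ODE approach to power flows: analysis of a feeder line with static disorder in consumption/production. arXiv preprint.

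Christianen, M.H.M., Cruise, J., Janssen, A.J.E.M., Shneer, S., Vlasiou, M., and Zwart, B. (2022). Comparison of stability regions for a line distribution network with stochastic load demands. arXiv:2201.06405.

Cui, B. and Sun, X.A. (2018). A new voltage stability-constrained optimal power flow model: sufficient condition, SOCP representation, and relaxation. arXiv:1705.10372.

Dai, X. (2026). DistFlow and its conic relaxation: regularity, monotonicity, and hybrid exactness via graph decomposition. arXiv:2610.41220.

Dvijotham, K., Mallada, E., and Simpson-Porco, J.W. (2017). High-voltage solution in radial power networks: existence, properties and equivalent algorithms. arXiv:1706.05290.

Wang, D., Turitsyn, K., and Chertkov, M. (2012). DistFlow ODE: modeling, analyzing and controlling long distribution feeder. *51st IEEE Conference on Decision and Control*. arXiv:1209.5776.

Wang, Z., Cui, B., and Wang, J. (2017). A necessary condition for power flow insolvability in power distribution systems with distributed generators. *IEEE Trans. Power Systems*, 32(2).
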